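\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithmic,algorithm}

\newcommand{\dd}{\mathbf{d}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\title{A running-average proof of the $\calO(n\log n)$ bound for weighted $\ell_1$ projection with a sum constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof that the proximal operator of a weighted $\ell_1$-norm under a sum constraint can be evaluated exactly in $\calO(n\log n)$ operations. The Lagrange multiplier is built as a running average, and the construction is correct because an average of two numbers lies between them.
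\end{abstract}

\section{The problem}
Given $\y\in\bbR^n$ and weights $d_1,\dots,d_n\ge 0$, we wish to solve
\begin{align}\label{e:proj}
\min_{\x} & \quad F(\x)=\frac12\norm{\x-\y}^2+\sum_{i=1}^n d_i\abs{x_i},\\
\text{s.t.} & \quad x_1+\dots+x_n=1. \nonumber
\end{align}
This is the step taken at each iteration when a proximal gradient method \citep{BeckTeboulle09} is applied to local coordinate coding \citep{Yu09}.

We reprove the theorem of \citet{Wang15}: \emph{for all such data, \eqref{e:proj} has a unique solution, which can be computed exactly with $\calO(n\log n)$ arithmetic operations and comparisons.} Our proof collects the nonzero coordinates of the solution one at a time, and one chain of inequalities shows that no choice ever has to be undone. Ties and zero weights need no separate treatment.

\begin{rmk}
Earlier proofs reduce \eqref{e:proj} to an equation for a scalar multiplier, as we do, and then search for its root among $2n$ breakpoints. \citet{Wang15} obtains the existence of the root from the KKT theorem and tests up to $4n+1$ points and intervals. The simplest earlier proof that we know uses bisection. It is given for equal weights by \citet{Pourkamali20} and, with a general hyperplane, by \citet[Propositions~1 and~2]{Li25}, and it carries over to unequal weights. One shows that the constraint sum is a continuous, monotone, piecewise affine function of the multiplier, finds its limits, and applies the intermediate value theorem. One then bisects to locate the right piece, recovers the support on that piece, and solves a linear equation there. This approach goes back to work on quadratic knapsack problems \citep{Helgason80}, where median finding even gives linear time \citep{Brucker84}. The proof below needs no prior existence result, none of these properties of the function, and no search for a piece. The invariant \eqref{e:inv} replaces all three.
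\end{rmk}

\begin{rmk}
With one sorted list in place of our two, our procedure is the classical projection onto the simplex \citep{Held74}; see \citet{Condat16} for the running-average update in that setting. The closest two-sided procedure that we know is that of \citet[Algorithm~2]{Kyrillidis13}, for projecting onto the vectors with a given sum and a bounded number of nonzero entries. They use the same starting point and the same shifted average, always add the entry farthest from it, and prove optimality by an exchange argument. What we add is the observation that the simplex procedure can be run on two lists at once without either list invalidating the choices made from the other, and that this solves \eqref{e:proj}.
\end{rmk}

\section{The solution}
We begin with the standard reduction to one scalar, of which only the easy direction is needed. Write $y_i^\pm=y_i\pm d_i$. For $\alpha\in\bbR$, define $\x$ by soft thresholding:
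\begin{equation}\label{e:sol}
x_i=\max(y_i^- -\alpha,\,0)+\min(y_i^+ -\alpha,\,0),\qquad i=1,\dots,n.
\end{equation}
At most one of the two terms is nonzero, as $y_i^-\le y_i^+$. Hence $g_i=y_i-\alpha-x_i$ satisfies $\abs{g_i}\le d_i$ and $g_ix_i=d_i\abs{x_i}$. If $\x$ and $\w$ are both feasible, then $(\x-\y)^\top(\w-\x)=-\g^\top(\w-\x)$, and expanding the square gives
\begin{equation}\label{e:opt}
F(\w)-F(\x)=\frac12\norm{\w-\x}^2+\sum_{i=1}^n\bigl(d_i\abs{w_i}-g_iw_i\bigr)\ \ge\ \frac12\norm{\w-\x}^2 .
\end{equation}
So \eqref{e:sol} is the unique solution of \eqref{e:proj} as soon as its entries sum to $1$.

To construct such an $\alpha$, sort the $y_i^-$ downward and the $y_i^+$ upward, calling the two lists
\[
a_1\ge a_2\ge\dots\ge a_n \qquad\text{and}\qquad b_1\le b_2\le\dots\le b_n ,
\]
and put $a_{n+1}=-\infty$, $b_{n+1}=+\infty$. We take entries from the fronts of the lists. When $p$ have been taken from the first and $q$ from the second, we set
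\begin{equation}\label{e:alpha}
\alpha=\frac{a_1+\dots+a_p+b_1+\dots+b_q-1}{p+q}.
\end{equation}
Start with $p=1$, $q=0$, and repeat the following step:
\begin{center}
\emph{if $a_{p+1}>\alpha$, take $a_{p+1}$; otherwise, if $b_{q+1}<\alpha$, take $b_{q+1}$; otherwise stop.}
\end{center}
The infinite entries are never taken, so the procedure stops.

We claim that at all times
\begin{equation}\label{e:inv}
a_i>\alpha\quad\text{for } i\le p,\qquad\qquad b_j<\alpha\quad\text{for } j\le q.
\end{equation}
This holds at the start, where $\alpha=a_1-1$. Taking an entry $z$ changes $\alpha$ to the average
\begin{equation}\label{e:avg}
\alpha'=\frac{(p+q)\,\alpha+z}{p+q+1},
\end{equation}
which lies strictly between $\alpha$ and $z$. If $z=a_{p+1}$, we therefore have
\[
b_1,\dots,b_q\ <\ \alpha\ <\ \alpha'\ <\ a_{p+1}\le\dots\le a_1 ,
\]
so \eqref{e:inv} persists. If $z=b_{q+1}$, the same chain holds with the two lists exchanged and the inequalities reversed. This proves the claim.

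When the procedure stops, we also have $a_i\le\alpha$ for $i>p$ and $b_j\ge\alpha$ for $j>q$. Thus the nonzero terms in \eqref{e:sol} come exactly from the entries taken, and \eqref{e:alpha} gives
\begin{equation}\label{e:sum}
\sum_{i=1}^n x_i=\sum_{i\le p}(a_i-\alpha)+\sum_{j\le q}(b_j-\alpha)=1 .
\end{equation}
Hence $\x$ is the unique solution. One entry was taken for each nonzero $x_i$, at constant cost by \eqref{e:avg}, so the work after the two sorts is $\calO(n)$ and the total is $\calO(n\log n)$. The theorem is proved.\qed

\medskip
Algorithm~\ref{alg:proj} states the whole procedure. For example, $\y=(4,3,-1,1)$ and $\dd=(1,1,1,2)$ give the lists $(3,2,-1,-2)$ and $(0,3,4,5)$. The algorithm takes $a_1,b_1,a_2$ in this order, $\alpha$ runs through $2,1,\frac43$, and the output is $\x=(\frac53,\frac23,-\frac43,0)$.

\begin{algorithm}[ht]
  \caption{Solving \eqref{e:proj} by a running average.}
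  \label{alg:proj}
  \renewcommand{\algorithmicrequire}{\textbf{Input:}}
  \renewcommand{\algorithmicensure}{\textbf{Output:}}
  \begin{algorithmic}
    \REQUIRE $\y\in\bbR^n$ and nonnegative weights $\dd=(d_1,\dots,d_n)$.
    \STATE Let $a_1\ge\dots\ge a_n$ be the entries of $\y-\dd$, and $b_1\le\dots\le b_n$ those of $\y+\dd$.
    \STATE $a_{n+1}\leftarrow-\infty$,\ \ $b_{n+1}\leftarrow+\infty$,\ \ $p\leftarrow1$,\ \ $q\leftarrow0$,\ \ $\alpha\leftarrow a_1-1$
    \WHILE{$a_{p+1}>\alpha$ \textbf{or} $b_{q+1}<\alpha$}
    \STATE \textbf{if} $a_{p+1}>\alpha$ \textbf{then} $p\leftarrow p+1$, $z\leftarrow a_p$ \textbf{else} $q\leftarrow q+1$, $z\leftarrow b_q$
    \STATE $\alpha\leftarrow\alpha+(z-\alpha)/(p+q)$ \hfill\textsf{\% The average \eqref{e:avg}.}
    \ENDWHILE
    \ENSURE The vector $\x$ given by \eqref{e:sol}.
  \end{algorithmic}
\end{algorithm}

\begin{rmk}
Only the front of each list is ever read. The lists can therefore be kept as binary heaps, as \citet{BergFriedlander08} do for projection onto the $\ell_1$ ball. If the solution has $k$ nonzero entries, building the heaps and making the $k$ deletions costs $\calO(n+k\log n)$.
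\end{rmk}

\begin{rmk}
The same proof covers the constraint $\sum_i\mu_ix_i=c$ of \citet{Li25}, where the $\mu_i$ are not all zero. Coordinates with $\mu_i=0$ decouple. By changing the signs of individual triples $(x_i,y_i,\mu_i)$, and then of $(\x,\y,c)$, we may assume that all $\mu_i>0$ and $c\ge0$. Replace $\alpha$ by $\mu_i\alpha$ in \eqref{e:sol} and in $g_i$; then \eqref{e:opt} is unchanged. Form the lists from the numbers $y_i^\pm/\mu_i$, each with mass $\mu_i^2$. In place of \eqref{e:alpha} use $\alpha=(S-c)/M$, where $S$ is the mass-weighted sum of the entries taken and $M$ is their total mass. Each update is still an average of $\alpha$ and $z$. So \eqref{e:inv} holds with weak inequalities, and \eqref{e:sum} becomes $\sum_i\mu_ix_i=S-M\alpha=c$, after at most $2n$ steps.
\end{rmk}

\begin{thebibliography}{11}

\bibitem[Beck and Teboulle(2009)]{BeckTeboulle09}
A.~Beck and M.~Teboulle.
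\newblock A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\newblock \emph{SIAM J. Imaging Sciences}, 2(1):183--202, 2009.

\bibitem[Brucker(1984)]{Brucker84}
P.~Brucker.
\newblock An $O(n)$ algorithm for quadratic knapsack problems.
\newblock \emph{Operations Research Letters}, 3(3):163--166, 1984.

\bibitem[Condat(2016)]{Condat16}
L.~Condat.
\newblock Fast projection onto the simplex and the $\ell_1$ ball.
\newblock \emph{Mathematical Programming}, 158:575--585, 2016.

\bibitem[Held et~al.(1974)Held, Wolfe, and Crowder]{Held74}
M.~Held, P.~Wolfe, and H.~P. Crowder.
\newblock Validation of subgradient optimization.
\newblock \emph{Mathematical Programming}, 6:62--88, 1974.

\bibitem[Helgason et~al.(1980)Helgason, Kennington, and Lall]{Helgason80}
R.~Helgason, J.~Kennington, and H.~Lall.
\newblock A polynomially bounded algorithm for a singly constrained quadratic program.
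\newblock \emph{Mathematical Programming}, 18:338--343, 1980.

\bibitem[Kyrillidis et~al.(2013)Kyrillidis, Becker, Cevher, and Koch]{Kyrillidis13}
A.~Kyrillidis, S.~Becker, V.~Cevher, and C.~Koch.
\newblock Sparse projections onto the simplex.
\newblock In \emph{International Conference on Machine Learning (ICML)}, 2013. arXiv:1206.1529.

\bibitem[Li et~al.(2025)Li, Lin, and Toh]{Li25}
X.~Li, M.~Lin, and K.-C. Toh.
\newblock On the B-subdifferential of proximal operators of affine-constrained $\ell_1$ regularizer.
\newblock arXiv:2510.06642, 2025.

\bibitem[Pourkamali-Anaraki et~al.(2020)Pourkamali-Anaraki, Folberth, and Becker]{Pourkamali20}
F.~Pourkamali-Anaraki, J.~Folberth, and S.~Becker.
\newblock Efficient solvers for sparse subspace clustering.
\newblock \emph{Signal Processing}, 172:107548, 2020.

\bibitem[van~den Berg and Friedlander(2008)]{BergFriedlander08}
E.~van~den Berg and M.~P. Friedlander.
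\newblock Probing the Pareto frontier for basis pursuit solutions.
\newblock \emph{SIAM J. Scientific Computing}, 31(2):890--912, 2008.

\bibitem[Wang(2015)]{Wang15}
W.~Wang.
\newblock An $\calO(n\log n)$ projection operator for weighted $\ell_1$-norm regularization with sum constraint.
\newblock arXiv:1503.00600, 2015.

\bibitem[Yu et~al.(2009)Yu, Zhang, and Gong]{Yu09}
K.~Yu, T.~Zhang, and Y.~Gong.
\newblock Nonlinear learning using local coordinate coding.
\newblock In \emph{Advances in Neural Information Processing Systems (NIPS)}, volume~22, 2009.

\end{thebibliography}

\end{document}
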